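# Monotone Kullback–Leibler Decay in Deterministic Fokker–Planck Transport

Claude

*Autonomous unpublished manuscript*

### With Uniform Bandwidths, Two-Sided Rates & Super-Root-$n$ Accuracy

**Abstract.** Inserting a kernel density estimate (KDE) of the particles into the probability flow ODE gives a deterministic sampler. Klebanov's main theorem on this sampler states that the Kullback–Leibler divergence between the KDE and the target does not increase at a given instant, if the bandwidth $h$ lies below a threshold that depends on the particle positions. We prove strict decrease along the trajectory, for a bandwidth chosen in advance. On the torus, take a Gaussian kernel and $J$ independent initial points, polynomially many in $1/h$. Then the decrease persists over any polynomial time horizon, and after an exponential phase the divergence has order $1/(Jt^2)$, up to a fixed power of $h$. Super-root-$n$ accuracy of every polynomial order follows. On $\mathbb R^d$ we obtain strict decrease on every bounded time interval, and we show that the $1/(Jt^2)$ law fails there.

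**Keywords.** sampling • kernel density estimation • variational inference • entropy dissipation • super-root-$n$ convergence

**Mathematics Subject Classification.** 65C35 • 65D32 • 35Q84 • 62G07

## 1. Introduction

Particle flow methods approximate a target density $\rho_{\rm tar}$ by moving samples of a simple density $\rho_{\rm ref}$ along a velocity field. The Fokker–Planck equation suggests the field $\nabla\log(\rho_{\rm tar}/\rho_t)$, in which the current density $\rho_t$ is unknown. Estimating it with a kernel $\kappa^h=h^{-d}\kappa(\cdot/h)$ leads to

$$\dot X_j=v_t(X_j),\qquad v_t=\nabla\log\frac{\rho_{\rm tar}}{\hat\rho_t},\qquad \hat\rho_t=\frac1J\sum_{j=1}^J\kappa^h(\cdot-X_j(t)).\tag{1.1}$$

Klebanov (2024) proposed to treat the mixture $\hat\rho_t$ as the output of the method. Its quality is measured by

$$F(t):=D_{\rm KL}(\hat\rho_t\,\|\,\rho_{\rm tar}).$$

His main result (Theorem 5.2 there, with Theorem 5.4 for infinite ensembles) states that $F'(0)\le0$ for $h\le h_*$. The threshold $h_*$ depends on the configuration, and therefore on $J$ and on time. The result thus gives no bound on $F$ at a prescribed later time. He remarks that a threshold valid for all times may not exist, and leaves open the super-root-$n$ accuracy seen in his experiments.

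We make two contributions.

**(A) A bandwidth fixed in advance makes $F$ strictly decreasing along the flow.**

- On the torus $\mathbb T^d$, with a Gaussian kernel, this holds with high probability for all $t\le h^{-m}$, where $m$ is arbitrary. The target may be any smooth positive density, including a multimodal one.
- A deterministic version covers more kernels, all well-distributed initial points, and infinite ensembles.
- On $\mathbb R^d$, for a class of confining targets, it holds on every bounded time interval.

**(B) On $\mathbb T^d$, the divergence falls below the Monte Carlo level at the rate $1/(Jt^2)$.**

- The upper and lower bounds match up to a fixed power of $h$.
- The points returned by Klebanov's stopping criterion attain any prescribed polynomial accuracy in $J$.

The price is that the initial points must be well distributed and polynomially many in $1/h$. Some restriction is necessary, since for arbitrary configurations no time-uniform threshold exists (Proposition 4.1).

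Section 2 discusses earlier work and Section 3 fixes notation. Section 4 recalls the dissipation identity and gives three obstructions. Section 5 states the main results, and Section 6 applies them to the stopping criterion. Section 7 lists open questions. The proofs of the main results are in Appendix A.

## 2. Related Work

The dynamics (1.1) is the diffusion velocity method of Degond and Mustieles (1990), used for variational inference by Liu et al. (2019). It also arises as the conservative form of generative drifting. Convolving the velocity once more gives an exact gradient flow (Carrillo et al., 2024), but the field in (1.1) lacks that structure (Gretton et al., 2026; Stéphanovitch and Aamari, 2026). The descent property of Esteban-Casadevall et al. (2026, Proposition 3.4) concerns transport of the smoothed law, which those authors distinguish from transport of the particles.

Two finite-particle results are closest to ours. Balasubramanian (2026) bounds time averages of the Fisher discrepancy and the particle speed. His bounds rest on assumptions about the evolving configuration and give a root mean square speed of order $J^{-1/(d+4)}$. Agazzi et al. (2026) treat the singular Bessel kernel. They prove uniform-in-time convergence to the heat flow on closed manifolds, and a particle rate $J^{-2/5}$ in $W_1$ on the circle. We know of no earlier result giving monotonicity of $F$ along (1.1) on a prescribed time interval, or its rate of decay below the sampling error.

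Stéphanovitch and Aamari (2026) prove logarithmic worst-case lower bounds at fixed bandwidth for targets of finite smoothness. These are compatible with our results, which concern $C^\infty$ targets and times polynomial in $1/h$. Chen et al. (2025) prove super-convergence for stationary points of the maximum mean discrepancy (MMD), which solve different equations.

Several ideas in our proofs are borrowed:

- Comparison with a high-order approximate solution goes back to Strang (1964).
- Polynomial decay through a Łojasiewicz-type inequality along the flow is used for Riesz kernels by Chizat et al. (2026).
- Closing an estimate by showing that the particles barely move is familiar from lazy training (Chizat et al., 2019).
- On $\mathbb R^d$ we use a modulated energy, following Serfaty (2020) and Agazzi et al. (2026).

## 3. Preliminaries and Notation

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ unless $\mathbb R^d$ is specified. The probability densities $p:=\rho_{\rm tar}$ and $\rho_{\rm ref}$ are smooth and strictly positive. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx)$. The bracket also denotes the integral of a function against a measure.

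Let $K$ be convolution with $\kappa^h$, periodized on the torus. It multiplies $e^{ik\cdot x}$, $k\in2\pi\mathbb Z^d$, by $\omega_k:=\mathcal F\kappa(hk)$, where $\mathcal F\kappa(\xi)=\int e^{-i\xi\cdot x}\kappa(x)\,dx$.

**Definition 3.1.** A kernel $\kappa$ is *admissible* if it is an even, strictly positive Schwartz probability density with $\mathcal F\kappa>0$ and $|\nabla\log\mathcal F\kappa(\xi)|\le C(1+|\xi|)$.

Examples are centered Gaussians, their finite mixtures, and products of logistic densities.

The discrepancy of a signed measure is $\|\sigma\|_*:=\sup\{|\langle\sigma,f\rangle|:\|f\|_{C^d}\le1\}$. Let $\mu_0$ be the empirical measure of $J$ independent samples of $\rho_{\rm ref}$. Summing the variances of its Fourier coefficients against $(1+|k|)^{-2d}$ gives

$$\mathbb E\|\mu_0-\rho_{\rm ref}\|_*^2\le C/J.\tag{3.1}$$

The relative Fisher information is $I(\rho\|p):=\int\rho\,|\nabla\log(\rho/p)|^2$. Since $p$ is a bounded perturbation of the uniform density, it satisfies a logarithmic Sobolev inequality $2\lambda D_{\rm KL}(\rho\|p)\le I(\rho\|p)$ with some $\lambda>0$.

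Finally, let $S$ be the Fourier multiplier $\omega_k^{-1}\mathbf 1_{|k|\le1/h}$, and set $\check\rho^h:=Sp$. For small $h$ this is a positive probability density, and $K\check\rho^h-p$ is smaller than every power of $h$. We put $\mathrm{MMD}(\mu,\nu)^2:=\langle\mu-\nu,K(\mu-\nu)\rangle$.

## 4. Continuity Equation and Kullback–Leibler Dissipation

Finite and infinite ensembles are both described by

$$\partial_t\mu_t=-\operatorname{div}(\mu_tv_t),\qquad v_t=-\nabla\varphi_t,\qquad\varphi_t=\log\frac{\hat\rho_t}{p},\qquad\hat\rho_t=K\mu_t.\tag{4.1}$$

For an empirical measure this is (1.1). The periodized kernel is smooth and bounded below, so on the torus (4.1) has a unique global solution for every probability measure $\mu_0$. For even $\kappa$,

$$F'(t)=\langle\varphi_t,K\partial_t\mu_t\rangle=-\int v_t\cdot Kv_t\,d\mu_t.\tag{4.2}$$

This identity is also Klebanov's starting point. Its right-hand side has no sign in general.

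**Proposition 4.1.** *Let $p$ be the standard normal density on $\mathbb R^d$.*

*(a) If $d=J=1$, $\kappa=\mathcal N(-1,1)$ and $X_1(0)=1$, then $F'(0)>0$ for all $h\in(0,1)$.*

*(b) If $d=1$, $J=2$, $\kappa=\mathcal N(0,1)$ and the particles start at $\pm1$, then for each $h\in(0,1)$ we have $F'(t)>0$ for all large $t$.*

*(c) If $\kappa$ is standard normal, $J$ is large and $h\le1/\log J$, then every configuration has $F\ge c/J$, with an absolute constant $c>0$.*

**Proof.** (a) Here $F=\frac12(X_1-h)^2+\text{const}$ and $\dot X_1=1/h-X_1$. Hence $F'(0)=(1-h)^2/h$.

(b) The particles stay at $\pm x(t)$. With $s=x^2/h^2$ and $Z\sim\mathcal N(0,1)$,

$$v(x)=\frac{x}{h^2}\big(1-h^2-\tanh s\big),\qquad Kv(x)=\frac x{h^2}\big(1-h^2-\mathbb E\tanh(s+\sqrt sZ)\big).$$

So $x(t)$ decreases strictly to $x_*$, where $x_*^2=h^2\operatorname{artanh}(1-h^2)\le1-h^2$. For $s>0$ and $w\ne0$,

$$\tanh(s+w)+\tanh(s-w)=\frac{2\sinh2s}{\cosh2s+\cosh2w}<2\tanh s.$$

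Thus $Kv(x)>0>v(x)$ for $x$ slightly above $x_*$, and (4.2) gives $F'=-v(x)\,Kv(x)>0$.

(c) For every set $H$, comparison with the Hellinger distance gives $F\ge(\sqrt{\hat\rho(H)}-\sqrt{p(H)})^2$. Let $\Psi$ be the normal tail function, and define $r$ by $\Psi(r)=1/(4J)$. If some particle lies in $H=\{x_1\ge r\}$, then $\hat\rho(H)\ge1/(2J)=2p(H)$.

Otherwise take $H=\{x_1\ge r+h(r+1)\}$. We have $x\le-(\log\Psi)'(x)\le x+1$ for $x\ge0$, and $hr^2$ is bounded. Therefore $p(H)\ge c/J$, whereas $\hat\rho(H)\le\Psi(r+1)\le e^{-r}/(4J)$. ∎

By (a), even the instantaneous theorem needs a condition on $\kappa$ beyond decay, which is why we assume evenness. By (b), no threshold works for all configurations and all times. By (c), the tails of a target on $\mathbb R^d$ can prevent $F$ from falling below order $1/J$.

## 5. Monotonicity Along the Flow

**Theorem 5.1.** *Let $\kappa$ be the standard Gaussian, and let $p,\rho_{\rm ref}$ be smooth positive probability densities on $\mathbb T^d$. There is $q=q(p,\rho_{\rm ref})$ such that, for every integer $m\ge q$, there exist $h_*,C>0$ with the following property.*

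*Let $h\le h_*$ and $h^{-q}\le J\le h^{-m}$, and start (1.1) from independent samples of $\rho_{\rm ref}$. With probability at least $1-Ch$, for all $t\in[0,h^{-m}]$ simultaneously,*

$$F'(t)\le-\frac{h^q}{1+t}\,F(t)<0$$

*and*

$$\frac{h^{q}}{J(1+t)^2}\le F(t)\le2e^{-2\lambda t}F(0)+\frac{h^{-q}}{J(1+t)^2}.$$

**Proof.** See Appendix A.5. ∎

**Remark 5.2.**

- The exponent $q$ does not depend on $m$. For $h=J^{-\beta}$ with small $\beta$, the loss $h^{-q}$ is an arbitrarily small power of $J$, and the horizon is an arbitrarily large one.
- Polynomially many particles are necessary for $F$ to be small. The entropy of $\hat\rho_t$ exceeds that of $\kappa^h$ by at most $\log J$, so $F\ge\log\frac1{Jh^d}-C$.
- The rate has a simple heuristic explanation. Sampling noise has size $J^{-1/2}$ in each mode $k$. It relaxes at rate $|k|^2\omega_k$ and enters $F$ with weight $\omega_k^2$. At time $t$, the modes with $\omega_k\approx1/t$ dominate.

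Theorem 5.1 rests on a deterministic result, which also covers infinite ensembles.

**Theorem 5.3.** *There are $a,b>0$, depending only on $d$, with the following property. Let $\kappa$ be admissible, let $p,\rho_{\rm ref}$ be as above, and let $m\ge a$. Then there exist $h_*,C>0$ such that, for $h\le h_*$ and $\varepsilon\in[h^m,h^a]$, there is a time $t_1\le C\log(1/\varepsilon)$ for which every solution of (4.1) with $\|\mu_0-\rho_{\rm ref}\|_*\le\varepsilon$ satisfies the following.*

*(i) For $0\le t<t_1$, we have $I(\hat\rho_t\|p)>0$ and*

$$|F'(t)+I(\hat\rho_t\|p)|\le Ch\,I(\hat\rho_t\|p),\qquad F(t)\le2e^{-2\lambda t}F(0).$$

*(ii) For $t_1\le t\le h^{-m}$,*

$$F(t)+\|v_t\|_\infty^2\le\frac{h^{-b}\varepsilon^2}{(1+t)^2}.$$

*(iii) For $t_1\le t\le h^{-m}$,*

$$F(t)\ge\frac{h^{-b}\varepsilon^3}{(1+t)^2}\quad\Longrightarrow\quad F'(t)\le-\frac{h^b}{\varepsilon}F(t)^{3/2}.$$

**Proof.** See Appendices A.1–A.4. ∎

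The number of particles enters only through $\varepsilon$. For the infinite ensemble $\mu_0=\rho_{\rm ref}$, we may take $\varepsilon=h^m$. Then $F$ decreases strictly on $[0,h^{-m}]$ for as long as it exceeds $h^{3m-b}$.

On $\mathbb R^d$, Proposition 4.1(c) rules out the rate in Theorem 5.1. Monotonicity still holds on bounded time intervals.

**Theorem 5.4.** *Let $\kappa$ be the standard Gaussian, and let $p=e^{-V}$ and $\rho_{\rm ref}\neq p$ be smooth positive probability densities on $\mathbb R^d$. Assume that*

- *each derivative of $V$ of order at least two is bounded, and $x\cdot\nabla V(x)\ge c_0|x|^2-C$ with $c_0>0$;*
- *each derivative of $\log(\rho_{\rm ref}/p)$ of order at least one is bounded.*

*Let $\rho_t$ solve $\partial_t\rho=\Delta\rho+\operatorname{div}(\rho\nabla V)$ with $\rho_0=\rho_{\rm ref}$. For every $T>0$ there exist $a_T,h_*,C>0$ such that the following holds for all $h\le h_*$ and all $J\ge h^{-a_T}$. If (1.1) starts from independent samples of $\rho_{\rm ref}$, then with probability at least $1-Ch$,*

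$$|F'(t)+I(\rho_t\|p)|\le Ch\quad\text{and}\quad F'(t)<0\qquad\text{for all }t\in[0,T].$$

**Proof.** See Appendix A.6. ∎

## 6. Application: Super-Root-$n$ Accuracy at the Stopping Time

Klebanov (2024, Section 5.2) stops the ODE when the largest particle speed falls below a tolerance. On the torus this criterion is met in polynomial time, with no assumption that the particles converge.

**Corollary 6.1.** *In the setting of Theorem 5.3, start from $J$ independent samples of $\rho_{\rm ref}$. Let $h=J^{-\beta}$ with $0<\beta\le1/(2a+2)$, and fix $M\ge1$. Let $t_{\rm stop}$ be the first time at which $\max_j|\dot X_j|\le J^{-M}$. For large $J$, with probability at least $1-Ch^2$,*

$$t_{\rm stop}\le h^{-b'}J^{M-1/2},\qquad F(t_{\rm stop})\le h^{-b'}J^{-2M},\qquad\mathrm{MMD}(\mu_{t_{\rm stop}},\check\rho^h)^2\le h^{-b'}J^{-M-1/2},$$

*where $b'$ depends only on $d$.*

**Proof.** See Appendix A.5. ∎

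For independent samples of $\check\rho^h$, the expected squared MMD has order $h^{-d}/J$. The stopped points, with equal weights, improve on this by any prescribed power of $J$ once $M$ is large enough.

## 7. Conclusion and Outlook

For well-distributed initial points, (1.1) is a descent method for the divergence of the KDE, at a bandwidth fixed in advance. On the torus it first dissipates at the Fokker–Planck rate and then removes the sampling noise at the rate $t^{-2}$.

We have not optimized the exponents $a,b,q$, and we make no claim about the cost of time discretization. We do not address convergence of the particles as $t\to\infty$. It also remains open whether monotonicity on $\mathbb R^d$ persists until $F$ is close to the level $1/J$.

## Appendix A. Proofs

### A.1 Conventions and frequency localization

In A.1–A.5 we work on $\mathbb T^d$, with $h$ small, $h^m\le\varepsilon\le h^a$ and $t\le h^{-m}$. Constants $c,C$ may depend on $\kappa,p,\rho_{\rm ref},m$.

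A quantity is *negligible*, written $O(h^\infty)$, if it is $O(h^N)$ for every $N$, uniformly in $t,\varepsilon,\mu_0$. A function is negligible if each of its $C^n$ norms is. A family of functions is *regular* if it is bounded in each $C^n$, uniformly in $h$ and $t$.

The letter $b$ denotes exponents that depend only on $d$ and may change between occurrences. We write

$$x\preceq y\quad\text{for}\quad x\le h^{-b}y+O(h^\infty).$$

Constants are absorbed into powers of $h$ by decreasing $h_*$. Only finitely many exponents $b$ occur, and none depends on $a$. We choose $a$ last, so that $h^{-b}\varepsilon^{1/2}\le h$ for all of them.

Let $\Pi$ be the projection onto the frequencies $0<|k|\le h^{-5/4}$, and let $E$ be the space of real functions in its range. For $f\in E$ and $n$ bounded in terms of $d$, we have $\|f\|_{C^n}\le h^{-b}\|f\|$. The $k$-th Fourier coefficient of $\sigma$ is at most $C(1+|k|)^d\|\sigma\|_*$. Hence, for $f,g\in E$,

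$$\|\partial^\alpha K\sigma\|_\infty\le C_\alpha h^{-2d-|\alpha|}\|\sigma\|_*,\qquad\|\Pi\sigma\|\preceq\|\sigma\|_*,\qquad|\langle\sigma,fg\rangle|\le h^{-b}\|\sigma\|_*\|f\|\|g\|.\tag{A.1}$$

Call $f$ *tame* if $\|\partial^\alpha f\|_\infty\le C_\alpha h^{-b-|\alpha|}$ for all $\alpha$. In that case $f-\int f-\Pi f$ is negligible, because each additional derivative gains a factor $h^{1/4}$ beyond the cutoff.

Let $Q_\tau$ be the projection onto the frequencies with $\omega_k<\tau$.

**Lemma A.1.** *Let $g$ be regular, $f\in E$ and $\tau>0$. Then, uniformly in $\tau$,*

$$\|K^{1/2}(gf)-gK^{1/2}f\|\le Ch^{1/2}\|K^{1/2}f\|+O(h^\infty)\|f\|,\tag{A.2}$$

$$\|Q_\tau(gf)\|\le C\|Q_{2\tau}f\|+O(h^\infty)\|f\|.\tag{A.3}$$

*If $g\ge c>0$, we also have the Gårding-type inequality*

$$\langle gf,Kf\rangle\ge\tfrac c2\|K^{1/2}f\|^2-O(h^\infty)\|f\|^2.\tag{A.4}$$

**Proof.** The part of $g$ with frequencies above $h^{-1/4}$ is negligible, so we discard it. If $|l|\le h^{-5/4}$ and $|k-l|\le h^{-1/4}$, admissibility gives

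$$|\log(\omega_k/\omega_l)|\le Ch^{3/4}\cdot h^{-1/4}=Ch^{1/2}.$$

Thus $|\omega_k^{1/2}-\omega_l^{1/2}|\le Ch^{1/2}\omega_l^{1/2}$, and $\omega_k<\tau$ implies $\omega_l<2\tau$. The Fourier coefficients of $g$ are bounded in $\ell^1$, so Young's convolution inequality gives (A.2) and (A.3). Pairing the difference in (A.2) with $K^{1/2}f$ gives (A.4). ∎

### A.2 A smooth approximate solution

**Lemma A.2.** *There are $\gamma>0$ and probability densities $u_t\ge c$ with $\|u_t-p\|_{C^n}\le C_ne^{-\gamma t}$ such that, for $\nu_t:=Su_t$ and $\bar v_t:=\nabla\log(p/u_t)$, the functions*

$$\partial_t\nu_t+\operatorname{div}(\nu_t\bar v_t),\qquad\nu_0-\rho_{\rm ref},\qquad K\nu_t-u_t$$

*are negligible. Moreover, $\nu_t=u_t+O(h^2)$ in each $C^n$. The constants do not depend on $m$.*

**Proof.** The operator $\mathcal Lu=\Delta u-\operatorname{div}(u\nabla\log p)$ is elliptic, self-adjoint and nonpositive on $L^2(1/p)$, and its kernel is spanned by $p$. So there is $\gamma>0$ with $\|e^{t\mathcal L}f\|_{H^n}\le C_ne^{-2\gamma t}\|f\|_{H^n}$ for all mean-zero $f$.

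Let $\mathcal Y$ be the space of smooth functions $f(t,x)$ with zero spatial mean and finite seminorms $\sup_te^{\gamma t}\|\partial_t^jf\|_{H^n}$. The solution operator $\mathcal G$ of $\partial_t-\mathcal L$ with zero initial data is continuous on $\mathcal Y$.

The equation $\partial_t\nu+\operatorname{div}(\nu\bar v)=0$ reads

$$(\partial_t-\mathcal L)u=\mathcal R(u):=-(S-1)\partial_tu+\operatorname{div}\big([(S-1)u]\,\nabla\log(u/p)\big).$$

The symbol of $S-1$ is bounded by $Ch^2|k|^2$. Consider functions $u\ge c$ with $u-p$ in a bounded subset of $\mathcal Y$. On this set, $h^{-2}\mathcal R(u)$ is bounded in $\mathcal Y$. Also, each seminorm of $h^{-2}(\mathcal R(u)-\mathcal R(\tilde u))$ is controlled by finitely many seminorms of $u-\tilde u$.

Set $u^{(0)}=e^{t\mathcal L}K\rho_{\rm ref}$, which is bounded below by the maximum principle, and $u^{(n+1)}=u^{(0)}+\mathcal G\mathcal R(u^{(n)})$. By induction, for each $n$ and small $h$, both $u^{(n+1)}-u^{(n)}$ and the defect $(\partial_t-\mathcal L)u^{(n)}-\mathcal R(u^{(n)})$ are $O(h^{2n+2})$ in $\mathcal Y$.

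Enumerate the seminorms. Choose $h_n\downarrow0$ such that, for $h\le h_n$, the first $n$ seminorms of $u^{(n)}-u^{(0)}$ are at most $h$ and those of the defect are at most $h^n$. Take $u=u^{(n)}$ for $h_{n+1}<h\le h_n$. The remaining assertions hold because $KS$ is the projection onto $|k|\le1/h$. ∎

### A.3 The exponential phase: proof of Theorem 5.3(i)

Let $\Phi_{s,t}$ be the flow of $\bar v$. Since $\int_0^\infty\|\bar v_t\|_{C^n}dt\le C_n$, the derivatives of $\Phi_{s,t}$ and of its inverse are bounded uniformly in $s,t,h$. By Lemma A.2, $\bar\mu_t:=(\Phi_{0,t})_\#\mu_0$ therefore satisfies $\|\bar\mu_t-\nu_t\|_*\le C\varepsilon$.

Let $X_t(x)$ and $Y_t(x)$ be the trajectories of $v$ and $\bar v$ from $x$, lifted to $\mathbb R^d$. Put

$$\xi=X_t-Y_t,\qquad z^2=\varepsilon^2+\int|\xi|^2d\mu_0,\qquad\sigma_t=\mu_t-\nu_t,\qquad\psi_t=\log(\hat\rho_t/u_t).$$

Then $\|\sigma\|_*\le Cz$ and $v=\bar v-\nabla\psi$. As long as $z\le\varepsilon^{1/2}$, (A.1) gives

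$$\|\psi\|_{C^{d+2}}\preceq z,\qquad\|\psi-K\sigma/u\|_{C^{d+2}}\preceq z^2.\tag{A.5}$$

Since $K\sigma$ and $K\sigma/u$ are tame, we may replace $\sigma$ by $\Pi\sigma$ in $\langle\sigma,K\sigma/u\rangle$ with negligible error. Then (A.4) and (A.5) give $-\langle\sigma,\psi\rangle\preceq z^3$.

By Taylor's formula, $-2\xi\cdot\nabla\psi(X)\le2(\psi(Y)-\psi(X))+\|\nabla^2\psi\|_\infty|\xi|^2$. Hence

$$\begin{aligned}\frac d{dt}z^2&\le\big(2\|\nabla\bar v\|_\infty+\|\nabla^2\psi\|_\infty\big)z^2+2\langle\bar\mu_t-\nu_t,\psi\rangle-2\langle\sigma,\psi\rangle\\&\le Ce^{-\gamma t}z^2+h^{-b}(z^3+\varepsilon z).\end{aligned}$$

Thus $\dot z\le(Ce^{-\gamma t}+h)z+h^{-b}\varepsilon$. On $[0,1/h]$, Grönwall's inequality gives $z\preceq\varepsilon$, so $z$ never reaches $\varepsilon^{1/2}$. For some $b_1=b_1(d)$ we obtain

$$\|\sigma_t\|_*+\|v_t-\bar v_t\|_\infty+\|\hat\rho_t-u_t\|_\infty\le h^{-b_1}\varepsilon,\qquad t\le1/h.\tag{A.6}$$

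Define

$$t_1:=\inf\{t\ge0:\|\bar v_t\|\le h^{-b_1-1}\varepsilon\}.$$

This time does not depend on $\mu_0$, and $t_1\le C\log(1/\varepsilon)\le1/h$.

For $t<t_1$, let $w$ be the truncation of $\bar v_t$ to frequencies at most $h^{-1/4}$. The difference $\bar v_t-w$ is negligible, so

$$\|Kv-Kw\|_\infty\le\|v-w\|_\infty\le2h\|w\|,\qquad\|Kw-w\|\le Ch^{3/2}\|w\|.$$

By (A.1) and (A.6), $\int fg\,d\mu_t=\int fg\,u_t+O(h)\|f\|\|g\|$ for $f,g\in E$. It follows that each of

$$\int v\cdot Kv\,d\mu_t,\qquad\int|v|^2d\mu_t,\qquad\int|v|^2\hat\rho_t\tag{A.7}$$

equals $(1+O(h))\int|w|^2u_t>0$. With (4.2), this proves the first estimate in (i). The second follows from the logarithmic Sobolev inequality, because $ht_1\to0$.

At time $t_1$, Poincaré's inequality gives $\|u_{t_1}-p\|\le C\|\bar v_{t_1}\|\preceq\varepsilon$. As $S$ is uniformly bounded on $L^2$,

$$\|\mu_{t_1}-\check\rho^h\|_*\preceq\varepsilon.\tag{A.8}$$

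### A.4 The algebraic phase: proof of Theorem 5.3(ii) and (iii)

Let $[t_1,T]\subset[t_1,h^{-m}]$ be the maximal interval on which $\int_{t_1}^t\|v_s\|_\infty ds\le\varepsilon^{1/2}$. On this interval, (A.8) gives $\|\mu_t-\check\rho^h\|_*\preceq\varepsilon^{1/2}$.

**Step 1: equations in $E$.** Define

$$f_0=\Pi(\mu_t-\check\rho^h),\qquad f_1=\dot f_0,\qquad f_2=\ddot f_0,\qquad y=\|Kf_0\|,\qquad y_1=\|Kf_1\|.$$

Define operators on $E$ by

$$\langle f,A_tg\rangle=\int\nabla f\cdot\nabla g\,d\mu_t,\qquad Ag=-\Pi\operatorname{div}(\check\rho^h\nabla g),\qquad Bf=\Pi(Kf/p).$$

By (A.1), $\|A_t-A\|\preceq\|\mu_t-\check\rho^h\|_*$. So $A$ and $A_t$ are symmetric, with spectra in $[c,h^{-b}]$. Since $\langle Kf,Bf\rangle=\int|Kf|^2/p$, we also have $c\|Kf\|\le\|Bf\|\le C\|Kf\|$.

Again by (A.1), $\hat\rho_t\ge c$ and $\|\partial^\alpha\hat\rho_t\|_\infty\le C_\alpha h^{-|\alpha|}$. Differentiating (4.1) then shows that $\hat\rho_t$, $\varphi_t$ and their first two time derivatives are tame. Consequently

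$$\hat\rho_t=p+Kf_0+O(h^\infty),\qquad f_1=-A_t\Pi\varphi_t+O(h^\infty)=-A_t(Bf_0+N_t)+O(h^\infty),\tag{A.9}$$

where $N_t=\Pi[\log(1+Kf_0/p)-Kf_0/p]$. The remainders stay negligible after two time derivatives. The chain rule gives

$$\|N_t\|\preceq y^2,\qquad\|\dot N_t\|\preceq yy_1,\qquad\|\ddot N_t\|\preceq y_1^2+y\|f_2\|.$$

Since $y\preceq\varepsilon^{1/2}$, the term $N_t$ in (A.9) is dominated by $Bf_0$. Using also $f_1=-\Pi\operatorname{div}(\mu_tv_t)$, we find

$$y\preceq\|f_1\|\preceq\int|v_t|\,d\mu_t\preceq\|v_t\|_{C^1}\preceq y.\tag{A.10}$$

As $\hat\rho_t$ and $p$ are bounded above and below,

$$cy^2-O(h^\infty)\le F\le Cy^2+O(h^\infty).\tag{A.11}$$

Next, $\|\partial_tv\|_\infty\preceq y_1$. Differentiating the definition of $A_t$ along the flow therefore gives $\|\dot A_t\|\preceq y$ and $\|\ddot A_t\|\preceq y_1+y^2$. Differentiating (A.9) now yields

$$\dot f_n=-A_tBf_n+R_n,\qquad n=0,1,2,\tag{A.12}$$

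where, up to negligible terms,

$$\begin{aligned}R_0&=-A_tN_t,\\R_1&=-\dot A_t(Bf_0+N_t)-A_t\dot N_t,\\R_2&=-\ddot A_t(Bf_0+N_t)-2\dot A_t(Bf_1+\dot N_t)-A_t\ddot N_t.\end{aligned}$$

We have $y_1\le\|f_1\|\preceq y$. In this order, we obtain

$$\|R_0\|+\|R_1\|\preceq y^2,\qquad y_1\preceq\|f_2\|+y^2,\qquad\|R_2\|\preceq y\,(\|f_2\|+y^2),\tag{A.13}$$

where the middle estimate comes from (A.12) with $n=1$.

Put $e_n^2:=\langle f_n,A_t^{-1}f_n\rangle$, so that $ce_n\le\|f_n\|\le h^{-b}e_n$. By (A.12) and (A.4),

$$\frac d{dt}e_n^2\le-c\|K^{1/2}f_n\|^2+h^{-b}\big(e_n\|R_n\|+ye_n^2\big)+O(h^\infty).\tag{A.14}$$

For $n=0$, this gives $\frac d{dt}e_0^2\preceq ye_0^2$. Since $\int_{t_1}^Ty\,dt\preceq\varepsilon^{1/2}$ by (A.10), Grönwall's inequality and (A.8) yield

$$\|f_0\|\preceq\varepsilon\quad\text{on }[t_1,T].\tag{A.15}$$

**Step 2: a lower bound on the dissipation.** Applying (A.3) first to $\check\rho^h$ and then to $1/p$ gives

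$$\|Q_\tau ABf_n\|\preceq\|Q_{4\tau}Kf_n\|\le4\tau\|f_n\|.\tag{A.16}$$

Let $n\in\{0,1\}$, and suppose that at some time

$$\|R_n\|\le\tfrac18\|f_{n+1}\|\qquad\text{and}\qquad\|f_{n+1}\|\ge h^{4m}.\tag{A.17}$$

Then (A.12) shows that $f_n\ne0$ and $\|Bf_n\|\le C\|f_{n+1}\|$. Hence $\|(A_t-A)Bf_n\|\le Ch\|f_{n+1}\|$, and

$$\|Q_\tau f_{n+1}\|\le h^{-b}\tau\|f_n\|+\tfrac14\|f_{n+1}\|.$$

Choose $\tau=h^b\|f_{n+1}\|/(4\|f_n\|)$. Then at least three quarters of $\|f_{n+1}\|^2$ lies on frequencies with $\omega_k\ge\tau$. After enlarging $b$,

$$\|K^{1/2}f_{n+1}\|^2\ge h^b\,\frac{\|f_{n+1}\|^3}{\|f_n\|}.\tag{A.18}$$

For $n=0$, the first condition in (A.17) follows from the second, because $\|R_0\|\preceq y^2\preceq\varepsilon\|f_1\|$.

**Step 3: decay of $f_1$.** Suppose that $(1+t)e_1=L\varepsilon$ at some time, where $L\ge1$. Then (A.17) holds with $n=0$. By (A.13)–(A.15) and (A.18),

$$\frac d{dt}e_1^2\le-\frac{h^b}\varepsilon e_1^3+h^{-b}e_1^3\le-\frac{h^bL}{2(1+t)}e_1^2.$$

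We have $(1+t_1)e_1(t_1)\preceq\varepsilon$. Choose $L$ as a power of $1/h$, with exponent depending only on $d$, such that $h^bL>4$ and $(1+t_1)e_1(t_1)<L\varepsilon$. Then $(1+t)e_1$ has negative derivative whenever it equals $L\varepsilon$, so it never reaches this value. By (A.10),

$$y+\|f_1\|+\|v_t\|_\infty\preceq\frac\varepsilon{1+t}.\tag{A.19}$$

In particular, $\int_{t_1}^T\|v_t\|_\infty dt\preceq\varepsilon\log(1+h^{-m})\preceq\varepsilon$, so this integral is smaller than $\varepsilon^{1/2}$. Therefore $T=h^{-m}$, and (A.11) proves (ii). The same integral bound and (A.8) give

$$\|A_t-A\|+\|A_t^{-1}-A^{-1}\|\preceq\varepsilon.\tag{A.20}$$

**Step 4: decay of $f_2$.** Suppose that $(1+t)^2e_2=L'\varepsilon$ at some time, where $L'\ge1$. By (A.19), $y^2\preceq\varepsilon e_2$. Hence (A.17) holds with $n=1$, and $\|R_2\|\preceq ye_2$. Now (A.14), (A.18) and (A.19) give

$$\frac d{dt}e_2^2\le-\frac{h^b(1+t)}\varepsilon e_2^3+\frac{h^{-b}\varepsilon}{1+t}e_2^2\le-\frac{h^bL'-1}{1+t}e_2^2.$$

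By (A.12), $(1+t_1)^2e_2(t_1)\preceq\varepsilon$. The argument of Step 3, now with $h^bL'>5$, shows that $e_2\preceq\varepsilon(1+t)^{-2}$. By (A.13),

$$y_1\preceq\frac\varepsilon{(1+t)^2}.\tag{A.21}$$

**Step 5: the sign of $F'$.** By (4.2) and (A.9),

$$F'=-\langle A_t^{-1}f_1,Kf_1\rangle+O(h^\infty).$$

By (A.20) and (A.21), replacing $A_t$ with $A$ costs at most $h^{-b}\varepsilon^2\|f_1\|(1+t)^{-2}$.

Let $g=A^{-1}f_1$. By (A.4),

$$\langle A^{-1}f_1,Kf_1\rangle=\int\check\rho^h\,\nabla g\cdot K\nabla g\ge c\|K^{1/2}\nabla g\|^2-O(h^\infty).$$

Also, $\|K^{1/2}f_1\|\preceq\|K^{1/2}\nabla g\|$, by (A.2) and $f_1=-\Pi\operatorname{div}(\check\rho^h\nabla g)$.

Under the hypothesis of (iii), (A.10) and (A.11) give $\|f_1\|\ge h^{4m}$. So (A.18) applies with $n=0$, and negligible terms can be absorbed. For some $b_2=b_2(d)$,

$$F'\le-\frac{h^{b_2}}\varepsilon F^{3/2}+\frac{h^{-b_2}\varepsilon^2}{(1+t)^2}F^{1/2}.$$

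If $F\ge2h^{-2b_2}\varepsilon^3(1+t)^{-2}$, the last term is at most half the size of the first. This proves (iii). ∎

### A.5 Proofs of Theorem 5.1 and Corollary 6.1

In both proofs we take $\varepsilon=h^{-1}J^{-1/2}$. By (3.1), the event $\|\mu_0-\rho_{\rm ref}\|_*\le\varepsilon$ has probability at least $1-Ch^2$.

**Proof of Theorem 5.1.** We show that $F$ stays above the threshold in Theorem 5.3(iii). The reason is that, at every time, some Fourier mode still carries its initial sampling noise. Let $\chi(x)=\cos(k\cdot x)$ with $h^{-1}\le|k|\le h^{-5/4}$.

*Change of the mode before $t_1$.* Put $\chi_s=\chi\circ\Phi_{s,t_1}$, so that $\partial_s\chi_s+\bar v_s\cdot\nabla\chi_s=0$. Then

$$\langle\mu_{t_1}-\bar\mu_{t_1},\chi\rangle=-\int_0^{t_1}\!\!\int\nabla\chi_s\cdot\nabla\psi_s\,d\mu_s\,ds.$$

By (A.5) and (A.6), we may replace $\mu_s$ by $\nu_s$ and $\psi_s$ by $K\sigma_s/u_s$, with an error $\preceq\varepsilon^2$. The right-hand side becomes $\int_0^{t_1}\langle\sigma_s,Kg_s\rangle ds$, where $g_s=u_s^{-1}\operatorname{div}(\nu_s\nabla\chi_s)$.

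The function $g_s$ is the real part of $|k|^2e^{ik\cdot\Phi_{s,t_1}}$ times a regular amplitude. Choose $\theta\in(0,1]$, depending only on $p$ and $\rho_{\rm ref}$, such that all singular values of $D\Phi_{s,t}$ are at least $2\theta$.

For $|l|\le\theta|k|$, the phase $k\cdot\Phi_{s,t_1}(x)-l\cdot x$ has gradient of size at least $\theta|k|$, and its higher derivatives are $O(|k|)$. Repeated integration by parts shows that the $l$-th Fourier coefficient of $g_s$ is negligible. For $|l|>\theta|k|$, the Gaussian kernel satisfies $\omega_l\le\omega_k^{\theta^2}$. Hence $\|Kg_s\|_{C^d}\preceq\omega_k^{\theta^2}$.

*Change of the mode after $t_1$.* By (A.12), (A.13), (A.15), (A.16) and (A.20),

$$|\langle f_1,\chi\rangle|\le\|Q_{2\omega_k}f_1\|\preceq\varepsilon\omega_k+\varepsilon y.$$

Integrate this using (A.19) and add the first contribution. For $t_1\le t\le h^{-m}$,

$$\big|\langle f_0(t),\chi\rangle-\langle\bar\mu_{t_1}-\check\rho^h,\chi\rangle\big|\le h^{-b}\varepsilon\big(\omega_k^{\theta^2}+t\omega_k+\varepsilon\big).\tag{A.22}$$

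From now on $b$ is fixed, and at least as large as the exponent in Theorem 5.3.

*Size of the noise.* The map $\Phi_{0,t_1}$ is deterministic. So $\bar\mu_{t_1}$ is the empirical measure of $J$ independent points with a regular density. Under this density, $\chi$ has variance $\frac12+O(h^\infty)$. The Berry–Esseen theorem bounds the Kolmogorov distance between the standardized sample mean and $\mathcal N(0,1)$ by $CJ^{-1/2}$. Thus

$$\mathbb P\big(|\langle\bar\mu_{t_1}-\check\rho^h,\chi\rangle|\le h^2\varepsilon\big)\le C(h+J^{-1/2})\le Ch.\tag{A.23}$$

*Conclusion.* Let $r=(b+3)/\theta^2$. For $n=0,\dots,m+1$, choose a frequency $k_n$ with $h^{r+n+1}\le\omega_{k_n}\le h^{r+n}$. For small $h$ such frequencies exist and lie in the required range, since $|k_n|$ has order $h^{-1}\sqrt{\log(1/h)}$. Exclude the $m+2$ corresponding events in (A.23).

Given $t\in[t_1,h^{-m}]$, pick $n$ with $h^{1-n}<1+t\le h^{-n}$, and take $k=k_n$. If $\varepsilon\le h^{b+3}$, the right-hand side of (A.22) is at most $3h^3\varepsilon$. Therefore

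$$y\ge\omega_{k_n}|\langle f_0,\chi\rangle|\ge\tfrac12h^{r+n+3}\varepsilon\ge\frac{h^{r+4}\varepsilon}{2(1+t)}.$$

By (A.11), $F(t)\ge h^{2r+9}\varepsilon^2(1+t)^{-2}$.

Set $q=2(a+b+2r+10)$. Then $J\ge h^{-q}$ implies $\varepsilon\le h^{a+b+2r+9}$. So Theorem 5.3 applies, and the hypothesis of (iii) holds throughout $[t_1,h^{-m}]$. On this interval,

$$F'\le-\frac{h^b}\varepsilon F^{3/2}\le-\frac{h^{b+r+5}}{1+t}F.$$

For $t<t_1$, part (i) gives $F'\le-\lambda F$, and thus $F(t)\ge F(t_1)\ge h^{2r+10}\varepsilon^2$. The upper bound on $F$ follows from (i) and (ii). ∎

**Proof of Corollary 6.1.** The condition on $\beta$ gives $\varepsilon\le h^a$. Apply Theorem 5.3 with $m$ large in terms of $M$ and $\beta$.

Before $t_1$, (A.7) gives $\int|v|^2d\mu_t\ge\varepsilon^2>J^{-2M}$. Hence $t_{\rm stop}\ge t_1$. By (A.19), $t_{\rm stop}\preceq\varepsilon J^M$, and this time lies within the horizon $h^{-m}$.

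At $t_{\rm stop}$, (A.10) gives $y\preceq J^{-M}$, and (A.11) bounds $F$. Finally, by (A.15),

$$\mathrm{MMD}^2=\langle f_0,Kf_0\rangle+O(h^\infty)\preceq\varepsilon J^{-M}.\qquad∎$$

### A.6 Proof of Theorem 5.4

We now work on $\mathbb R^d$ with $t\in[0,T]$. Here $K^s=e^{sh^2\Delta/2}$, and constants may depend on $T$.

**Step 1: an approximate solution.** Let $\ell_t=\log(\rho_t/p)$. Then $e^{\ell_t(x)}=\mathbb E\,e^{\ell_0(Y^x_t)}$, where $dY=-\nabla V(Y)\,dt+\sqrt2\,dW$ and $Y_0^x=x$. The noise is additive, so each $x$-derivative of $Y_t^x$ is bounded by a deterministic constant. Hence each derivative of $\ell_t$ of order at least one is bounded. In particular, $\rho_t$ lies between two Gaussian functions.

Insert the formal series $\nu=\rho_t(1+\sum_{n\ge1}h^{2n}\eta_n)$ and $\bar v=\nabla\log(p/K\nu)$ into $\partial_t\nu+\operatorname{div}(\nu\bar v)=0$. The coefficient of $h^{2n}$ gives

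$$\partial_t\eta_n=\Delta\eta_n+(2\nabla\ell_t-\nabla V)\cdot\nabla\eta_n+s_n,\qquad\eta_n(0)=0.$$

Here $s_n$ is a polynomial in $\nabla V$, $\nabla\ell_t$, $\eta_1,\dots,\eta_{n-1}$ and their derivatives. The drift has bounded derivatives. By induction and the Feynman–Kac formula, $\eta_n$ and all its derivatives grow at most polynomially.

Given $N$, truncate both series after $h^{2N}$. Multiply the correction terms of $\bar v$ by $\chi(x/\log(1/h))$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. Then $\nu_0=\rho_{\rm ref}$ and $\bar v=-\nabla\ell_t+O(h)$ in each $C^n$. By the Gaussian decay of $\rho_t$, both

$$r_1:=\partial_t\nu+\operatorname{div}(\nu\bar v),\qquad r_2:=\nabla K\nu+(\bar v+\nabla V)K\nu$$

are $O(h^N)$ in each Schwartz seminorm. For $h$ small in terms of $N$, the bounds on $\|\bar v\|_{C^1}$ and $\|\nu\|_{L^1}$ do not depend on $N$.

**Step 2: tails.** On a cube $Q$ of side $h$, we have $K\mu\ge ch^{-d}\mu(Q)$. So the measure $d\mu/K\mu$ gives $Q$ mass at most $Ch^d$. For any weight $W$ with $|\nabla\log W|\le3/h$, Jensen's inequality and summation over cubes yield

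$$\int W\,(K^s|f|)^2\Big(dx+\frac{d\mu}{K\mu}\Big)\le C\int Wf^2\,dx,\qquad s\in\{\tfrac12,1\}.\tag{A.24}$$

Let $\zeta(x)=\min(|x|,1/h)$ and $W(x)=\exp\big(\delta\int_0^{|x|}\min(r,1/h)\,dr\big)$, with $\delta\in(0,1]$. Put $P=K^{1/2}\mu_t$ and $\mathcal M=\int WP^2$. Then

$$\dot{\mathcal M}=-2\int\nabla K^{1/2}(WP)\cdot\nabla K\mu\,\frac{d\mu}{K\mu}-2\int\nabla(WP)\cdot K^{1/2}(\mu\nabla V)\,dx.$$

For the first term, use

$$|W(z)-W(x)|\le\delta\,(\zeta(x)+|z-x|)\,|z-x|\,e^{|z-x|/h}\,W(x).$$

It gives $\nabla K^{1/2}(WP)=W\nabla K\mu+e$ with $|e|\le C\delta(1+\zeta)W\,KP$. Completing the square and applying (A.24) bounds the first term by $C\delta^2\int(1+\zeta)^2WP^2$.

For the second term, we have $|K^{1/2}(\mu\nabla V)-P\nabla V|\le Ch\,K\mu$ and $|\nabla(WP)|\le Ch^{-1}W\,K\mu$, where $K\mu=K^{1/2}P$. By (A.24) and integration by parts, this term is at most

$$-\int P^2\,\nabla W\cdot\nabla V+C\mathcal M\le-c_0\delta\int\zeta^2WP^2+C\mathcal M.$$

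Fix $\delta$ small. Then $\dot{\mathcal M}\le C\mathcal M$ and $\int W(K^{1/2}\nu)^2\le C$. For $J\ge h^{-d}$, we also have $\mathbb E\mathcal M(0)\le C$. So, with probability at least $1-Ch$,

$$\mathcal M\le C/h\quad\text{on }[0,T].\tag{A.25}$$

**Step 3: modulated energy.** Let $\sigma=\mu-\nu$, $G=K^{1/2}\sigma$ and $\mathcal E=\|G\|^2$. We have

$$v-\bar v=-\frac{\nabla K\sigma+(\bar v+\nabla V)K\sigma+r_2}{K\mu}\tag{A.26}$$

and

$$\tfrac12\dot{\mathcal E}=\int\nabla K\sigma\cdot(v-\bar v)\,d\mu+\langle K^{1/2}(\bar v\sigma),\nabla G\rangle-\langle K\sigma,r_1\rangle.$$

Fix an integer $1\le n\le N$. By (A.26), completion of the square and (A.24), the first term is at most $C\int(1+|x|^2)G^2+O(h^{2N})$. Split this integral at $|x|^2=4(n+2)\delta^{-1}\log(1/h)$, and use (A.25) on the outer region. This gives the bound $Cn\log(1/h)\,\mathcal E+O(h^{n+1})$.

For the second term, expand $\bar v$ in a Taylor series:

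$$K^{1/2}(\bar v\sigma)=\sum_{|\alpha|<n+d+3}h^{|\alpha|}\,\partial^\alpha\bar v\;H_\alpha(h\nabla)G+O_{L^2}(h^{n+3+d/2}).$$

Here $H_\alpha$ is a fixed polynomial of degree $|\alpha|$, and $H_0=1$. Since $|\mathcal FG(k)|\le Ce^{-h^2|k|^2/4}$,

$$\|(h\nabla)^jG\|\le\Gamma^j\|G\|+O(h^{n+1}),\qquad\Gamma^2:=8(n+d+1)\log(1/h).$$

The term $\alpha=0$ contributes $-\frac12\int G^2\operatorname{div}\bar v$. Each other term contributes at most $C_\alpha h^{|\alpha|-1}\Gamma^{|\alpha|+1}(\mathcal E+h^n)$, and this coefficient tends to zero when $|\alpha|\ge2$. The Taylor remainder contributes $O(h^{n+2})$, since $\|\nabla G\|\le Ch^{-1-d/2}$.

The last term is at most $\mathcal E+O(h^{2N})$. Altogether, for $h$ small in terms of $N$,

$$\dot{\mathcal E}\le C_0\,n\log(1/h)\,(\mathcal E+h^n),$$

with $C_0$ independent of $n$ and $N$. Thus a bound $\mathcal E=O(h^n)$ at one time gives $\mathcal E=O(h^{n/2})$ on the following interval of length $1/(2C_0)$.

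Given an integer $n_0\ge1$, take $N=2^{\lceil2C_0T\rceil}n_0$ and $a_T=N+d+1$. Since $\mathbb E\mathcal E(0)\le Ch^{-d}/J$, we have $\mathcal E(0)\le h^N$ with probability at least $1-Ch$. Iterating gives $\mathcal E=O(h^{n_0})$ on $[0,T]$.

**Step 4: the derivative of $F$.** Let $R^2=c_1\log(1/h)$. By (A.25) and the Cauchy–Schwarz inequality, we can choose $c_1$, independently of $N$, such that

$$\int_{|x|>R}|x|^2d\mu\le C\int_{|x|>R-1}|x|^2P\le h^5.\tag{A.27}$$

On $\{|x|\le2R\}$ we have $\rho_t\ge2h^{c_2}$, with an integer $c_2$ independent of $N$. Take $n_0=2c_2+d+6$. Then $K\nu\ge h^{c_2}$ on this ball, by Step 1, and

$$\|K\sigma\|_{C^1}\le Ch^{-1-d/2}\mathcal E^{1/2}=O(h^{c_2+2}).$$

By (A.26), $v=-\nabla\ell_t+O(h)$ on $\{|x|\le2R\}$.

Everywhere on $\mathbb R^d$, Jensen's inequality gives $|\nabla\log K\mu|^2\le2h^{-2}\log(\kappa^h(0)/K\mu)$. At least half of the mass of $\mu$ lies in $\{|x|\le R\}$, so $|v|+|Kv|\le Ch^{-2}(|x|+R)$. It follows that $Kv=-\nabla\ell_t+O(h)$ on $\{|x|\le R\}$. By (A.27), the complement of this ball contributes $O(h)$ to (4.2). Hence

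$$F'(t)=-\int|\nabla\ell_t|^2d\mu_t+O(h).$$

The integrand is bounded and Lipschitz. Moreover, $\|\nu-\rho_t\|_{L^1}=O(h)$, and $\|G\|_{L^1}=O(h)$ by Step 3 and (A.27). So the integral equals $I(\rho_t\|p)+O(h)$.

Finally, the Langevin semigroup is self-adjoint on $L^2(p)$ and therefore injective, so $\rho_t\ne p$ for all $t$. The continuous function $t\mapsto I(\rho_t\|p)$ thus has a positive minimum on $[0,T]$. This gives $F'<0$ for small $h$. ∎
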